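\documentclass[conference,a4paper]{IEEEtran}

\usepackage{amssymb,amsmath}
\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\sloppy

\title{A Stable Higman Inequality for Regular Binary Measurement Matrices, Uniform over the Girths $8,12,16,\ldots$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The girth of a binary measurement matrix is an easily checked certificate for recovery by basis pursuit. Liu and Xia asked how few rows a matrix of given length, column weight and girth can have. The benchmark is the Moore bound. Let $H$ have uniform column weight $\gamma\ge3$, uniform row weight $\rho\ge\gamma$ and girth at least $g$, where $g\ge12$ is divisible by $4$. We prove that the number of rows of $H$ is at least $c(\log\rho/\log\gamma)^{1/100}$ times the Moore bound for $g$, with an absolute constant $c>0$. Since $c$ does not depend on $g$, the result covers LDPC matrices with fixed weights and logarithmic girth. For $g=8$ we gain the factor $c\min\{\gamma^{1/10},(\log\rho/\log\gamma)^{1/5}\}$ without any regularity assumption, where now $\rho\ge\gamma\ge12$ are the average weights. This proves a conjecture of de Caen and Sz\'ekely on $m\times n$ matrices of girth $8$ in the range $n=m^{2-o(1)}$, $n=o(m^2)$. As a consequence, for $\gamma\ge3$ and all $g\in\{8,12,16,\ldots\}$, a regular matrix within a factor $\Lambda$ of the Moore bound has $\rho\le\gamma^{\kappa}$, with $\kappa$ depending only on $\Lambda$. This is a stable form of the inequalities of Higman and Haemers--Roos for generalized polygons.
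\end{abstract}

\section{Introduction}\label{intro}
Let $\mathbf{x}\in\mathbb{R}^n$ be a signal with at most $k$ nonzero entries, observed through $\mathbf{y}=H\mathbf{x}$, where $H$ is an $m\times n$ matrix and $m\ll n$. \emph{Basis pursuit} estimates the signal by solving
\begin{equation}\label{bp}
\min\|\mathbf{x}\|_1\quad s.t.\quad H\mathbf{x}=\mathbf{y}.
\end{equation}
The usual conditions for its success, such as the restricted isometry property \cite{ct}, are hard to verify. For a binary matrix one may use instead the \emph{girth}, the length of a shortest cycle in the Tanner graph. Matrices with uniform weights and logarithmic girth were analyzed in \cite{dsv,ktdh}. Liu and Xia \cite{lx} gave a guarantee for every girth. For column weight $\gamma$ and girth $g=4\ell+4\geq8$, it says that (\ref{bp}) recovers every $k$-sparse signal with
\begin{equation}\label{k0}
k<k_0\triangleq\sum_{u=0}^{\ell}(\gamma-1)^u .
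\end{equation}
They closed by asking for the least $m$ that is compatible with given $n$, $g$ and $\gamma$, which is the price of this certificate.

Counting the nodes of a local tree gives the \emph{Moore bound}. For row weight $\rho$ and girth $4\ell+4$ it reads
\begin{equation}\label{moore}
m\ge m_0\triangleq\gamma\sum_{u=0}^{\ell}(\gamma-1)^u(\rho-1)^u .
\end{equation}
Hoory \cite{hoory} extended it to average weights, and Lotfi and Vidyasagar \cite{lv} used such bounds to compare girths in compressed sensing. The remaining question is how closely (\ref{moore}) can be approached.

Equality is well understood. For $3\le\gamma\le\rho$ it forces $H$ to be the incidence matrix of a generalized polygon. Then $g\le16$ \cite{fh}, and $\rho-1$ is at most $(\gamma-1)^2$ for $g=8,16$ \cite{higman} and at most $(\gamma-1)^3$ for $g=12$ \cite{hr}. Matrices with a small additive excess and related constructions are studied in \cite{frj,aks}. Much less is known within a constant factor of (\ref{moore}). For fixed $\gamma\ge3$ and $\rho\to\infty$, the ratio $m/m_0$ tends to infinity when $g=8$, by Ruzsa and Szemer\'edi \cite{rs}, and when $g=12$, by Conlon, Fox, Sudakov and Zhao \cite{cfsz}. For growing $\gamma$, de Caen and Sz\'ekely \cite{cs92} conjectured that a matrix of girth $8$ has $o((mn)^{2/3})$ ones whenever $n/m^{5/4}\to\infty$ and $n=o(m^2)$; that is, the order of the Moore bound is not attained. They verified this for $n$ slightly below $m^2$ \cite{cs97}; see \cite[Remark 15]{neu}. We know of no published bound that gains an arbitrarily large factor when the weights are fixed and $g\to\infty$, which is the setting of LDPC codes.

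In this paper we obtain such a bound. Put $X=\log\rho/\log\gamma$. For uniform weights $3\le\gamma\le\rho$ and girth at least $4\ell+4\ge12$, Theorem~\ref{threg} gives
\[
m\ge c\,X^{1/100}\,m_0 ,
\]
where $c>0$ is independent of $\gamma$, $\rho$ and $\ell$. For example, there is a $\rho_0$ such that, for all $\rho\ge\rho_0$ and all $\ell\ge2$ simultaneously, every $(3,\rho)$-regular matrix of girth $4\ell+4$ has more than $1000\,m_0$ rows. For girth $8$, Theorem~\ref{thg8} allows arbitrary weights with averages $\rho\ge\gamma\ge12$, and it yields the conjecture of de Caen and Sz\'ekely for $n=m^{2-o(1)}$. We do not determine the least $m$, and the conjecture remains open for $n=m^{\beta}$ with fixed $5/4<\beta<2$.

The proof considers the random walk on the rows of $H$. The absence of cycles of length $4\ell+2$ forces the negative eigenvalues of this walk to cancel the eigenvalue $1$ in a trace. If $\gamma$ or $\ell$ is large, each of them contributes very little, so there are many. Using tensor powers, we build a probability distribution on pairs of rows under which their contributions add up to more than the number of paths permitted by the girth. The remaining case, where $\gamma$ and $\ell\geq2$ are both small, is handled by a partition argument and an entropy inequality.

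\section{Notations and Preliminaries}\label{prelim}
A binary matrix is \emph{$(\gamma,\rho)$-regular} if all columns have weight $\gamma$ and all rows have weight $\rho$. If its girth is at least $4\ell+4$, the non-backtracking walks of odd length at most $2\ell+1$ from a fixed column end at distinct rows. This proves (\ref{moore}). Logarithms are natural. The letter $c$ denotes positive absolute constants, and all constants implied by $O(\cdot)$ are absolute.

Let $V$ be a finite set with a probability measure $\pi$ of full support. The symbol $\E$ averages each variable independently over $\pi$, and functions on $V$ carry the inner product $\ip{f}{h}=\E fh$. A \emph{kernel} is a symmetric function $S:V\times V\to\mathbb{R}$. We identify it with the operator $(Sf)(x)=\E_yS(x,y)f(y)$. Thus
\[
\tr S=\E_xS(x,x),\qquad \ip{S}{S'}\triangleq\tr(SS')=\E\,[S\circ S'],
\]
where $\circ$ is the pointwise product. Ordinary products and powers are those of operators. We write $\|S\|$ for the operator norm and $\|S\|_2$ for the Hilbert--Schmidt norm. The sign $\le$ between kernels is pointwise, while $\preceq$ is the positive semidefinite order. By Schur's theorem, $S,S'\succeq0$ implies $S\circ S'\succeq0$. A kernel is \emph{Markov} if $S\ge0$ and $S1=1$, and then $\|S\|=1$.

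The next definition collects what we need from the girth. In the applications, $a$ is about $\gamma$, $C$ is about $m/m_0$, and $\varepsilon$ is about a negative power of $\rho$.

\begin{Definition}\label{adm}
Let $a\ge2$, $C\ge1$ and $0<\varepsilon<1$ be real, let $\ell\ge1$ be an integer, and put $K\triangleq aC$. Let $P\succeq-I/a$ be a Markov kernel with eigenvalues $\mu_i$ and orthonormal eigenfunctions $v_i$. We call $P$ \emph{$(a,C,\varepsilon,\ell)$-admissible} if there are a real polynomial $F$ and a kernel $Q$ such that, with $M\triangleq F(P)$ and $\sigma_i\triangleq|\mu_iF(\mu_i)|$, the following hold.

(A1) $M$ is Markov, $M\le K$, and $\tr(PM^2)\le K\varepsilon$.

(A2) If $\mu_i\le-\varepsilon$, then
\[
(|\mu_i|/2)^\ell\le(-1)^\ell F(\mu_i)\le a^{-\ell/2}.
\]

(A3) $0\le Q\le C$, and
\[
Q+\varepsilon^\ell I\succeq\frac12\sum_{\mu_i\le-\varepsilon}\sigma_i\,v_i\otimes v_i .
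\]
\end{Definition}

By (A1), every $x\in V$ satisfies
\begin{equation}\label{row}
\sum_iF(\mu_i)^2v_i(x)^2=\E_yM(x,y)^2\le K .
\end{equation}
Averaging over $x$ and using $\mu_i\ge-1/a$, we get
\begin{equation}\label{energy}
\sum_iF(\mu_i)^2\le K,\qquad\sum_{\mu_i<0}\sigma_i^2\le\frac{K}{a^2}=\frac{C^2}{K}.
\end{equation}

The following theorem is used only in Corollary~\ref{higman}, for girth $8$ and bounded column weight.

\begin{Proposition}\label{rsprop}\cite{rs}
A binary matrix with $m$ rows, uniform column weight $3$ and girth at least $8$ has $o(m^2)$ columns.
\end{Proposition}

\section{Main Results}\label{main}
We first bound $C$ from below for every admissible kernel. The main tool is the following lemma. It multiplies the small eigenvalues of a pointwise product by about $\sqrt j$ and returns a nonnegative kernel of bounded mean.

\begin{Lemma}\label{amp}
Let $\Psi_1,\Psi_2\succeq0$ be kernels with $\|\Psi_1\|_2=\|\Psi_2\|_2=1$, with $|\Psi_1|,|\Psi_2|\le T$ pointwise, and with $\rank\Psi_1+\rank\Psi_2+1\le r$. Put $\Theta=\Psi_1\circ\Psi_2$. Let $j\ge1$ be an integer and $\alpha=7/\sqrt j$. Then there is a kernel $\Phi$ with
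\[
\Phi\succeq0,\quad\Phi\ge0,\quad\E\Phi=3,\quad\tr\Phi\le3T^2r^j,
\]
such that every function $f$ satisfies
\begin{equation}\label{ampineq}
\ip{f}{\Phi f}\ge\frac1\alpha\ip{f}{\Theta f}-\frac4{\alpha^2}\|\Theta f\|^2 .
\end{equation}
\end{Lemma}

\begin{IEEEproof}
\emph{Step 1: construction of $\Phi$.}
Let $J$ be the all-one kernel, let $\Psi=(\Psi_1^2+\Psi_2^2+J)^{1/2}$, and let $U$ be the range of $\Psi$, so that $\dim U\le r$. The square root is operator monotone, so $\Psi\succeq\Psi_1$ and $\Psi\succeq\Psi_2$. Schur's theorem then gives
\begin{equation}\label{dom}
0\preceq\Theta\preceq\Psi\circ\Psi .
\end{equation}
Put $w(x)=(\Psi^2)(x,x)$. Then $1\le w\le1+2T^2\le3T^2$ and $\E w=3$. The vectors $u_x=\Psi(x,\cdot)/\sqrt{w(x)}$ are unit vectors in $U$. In $U^{\otimes j}$ define
\[
z_x=\sqrt{w(x)}\,u_x^{\otimes j},\quad\Sigma_j=\E\,z_xz_x^T,\quad\xi_x=\Sigma_j^{-1/4}z_x .
\]
Inverses are taken on the range of $\Sigma_j$, which contains every $z_x$. Set
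\[
\Phi_j(x,y)=\ip{\xi_x}{\xi_y}^2,\qquad\Phi=\Phi_j .
\]
This kernel is nonnegative and positive semidefinite. Since $\E\,\xi_x\xi_x^T=\Sigma_j^{1/2}$, we have $\E\Phi_j=\tr\Sigma_j=3$. By the Cauchy--Schwarz inequality,
\[
\tr\Phi_j=\E\|\xi_x\|^4\le\E\big[\|z_x\|^2\ip{z_x}{\Sigma_j^{-1}z_x}\big]\le3T^2r^j .
\]
For $j=1$ we have $\Sigma_1=\Psi^2$ on $U$, and hence $\Phi_1=\Psi\circ\Psi$.

For a linear map $Z$ on $U^{\otimes j}$, not necessarily symmetric, let
\[
f_Z(x)=\ip{z_x}{Zz_x},\qquad\mathcal N_j(Z)=\|\Sigma_j^{1/4}Z\Sigma_j^{1/4}\|_2^2 .
\]
We have $\ip{f}{\Phi_jf}=\|\E f(x)\xi_x\xi_x^T\|_2^2$. Expanding the squared distance from $\E f(x)\xi_x\xi_x^T$ to $\Sigma_j^{1/4}Z\Sigma_j^{1/4}$ gives
\begin{equation}\label{var}
\ip{f}{\Phi_jf}\ge2\ip{f}{f_Z}-\mathcal N_j(Z).
\end{equation}

\emph{Step 2: averaging over the tensor factors.}
For a linear map $Y$ on $U$, let $\widetilde Y=\frac1j\sum_{s=1}^jY^{(s)}$, where $Y^{(s)}$ acts as $Y$ on the $s$-th factor. Then
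\[
f_{\widetilde Y}(x)=w(x)\ip{u_x}{Yu_x}=f_Y(x).
\]
We claim that
\begin{equation}\label{claim}
\mathcal N_j(\widetilde Y)\le\alpha\,\mathcal N_1(Y)+4\|f_Y\|^2 .
\end{equation}
Define the quadratic forms
\begin{gather*}
\mathcal L_j(Z)=\E\|Z^Tz_x\|^2,\qquad\mathcal R_j(Z)=\E\|Zz_x\|^2,\\
\mathcal D(Y)=\E\,w(x)\ip{u_x}{Yu_x}^2 .
\end{gather*}
Then $\mathcal D\le\mathcal L_1$ and $\mathcal D\le\mathcal R_1$. Also $\mathcal D(Y)\le\|f_Y\|^2$, because $w\ge1$. Expanding the square gives
\begin{equation}\label{lift}
\mathcal R_j(\widetilde Y)=\tfrac1j\mathcal R_1(Y)+\big(1-\tfrac1j\big)\mathcal D(Y),
\end{equation}
and the same identity holds with $\mathcal L$ in place of $\mathcal R$.

In an orthonormal eigenbasis of $\Sigma_j$ with eigenvalues $\lambda_p$, the forms $\mathcal L_j$, $\mathcal R_j$ and $\mathcal N_j$ are the sums of the squared entries $Z_{pq}^2$ with weights $\lambda_p$, $\lambda_q$ and $\sqrt{\lambda_p\lambda_q}$, respectively. We use the identity
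\begin{equation}\label{int}
\int_0^\infty\min\{\lambda/t^2,\lambda'\}\,dt=2\sqrt{\lambda\lambda'}\qquad(\lambda,\lambda'\ge0).
\end{equation}
Take any piecewise constant splitting $Y=Y_t+Y_t'$. Applying (\ref{int}) and the inequality $(s+s')^2\le2s^2+2s'^2$ to each entry gives
\[
\mathcal N_j(\widetilde Y)\le\int_0^\infty\Big[t^{-2}\mathcal L_j(\widetilde{Y_t})+\mathcal R_j(\widetilde{Y_t'})\Big]dt .
\]
For $t\le1$, use (\ref{lift}) and $\mathcal D(Y_t')\le2\mathcal D(Y)+2\mathcal L_1(Y_t)$. The integrand is then at most
\[
3t^{-2}\mathcal L_1(Y_t)+j^{-1}\mathcal R_1(Y_t')+2\mathcal D(Y).
\]
For $t>1$, use (\ref{lift}) and $\mathcal D(Y_t)\le2\mathcal D(Y)+2\mathcal R_1(Y_t')$. The integrand is then at most
\[
j^{-1}t^{-2}\mathcal L_1(Y_t)+3\mathcal R_1(Y_t')+2t^{-2}\mathcal D(Y).
\]
Now write $Y$ in an eigenbasis of $\Sigma_1$. For each $t$, assign each entry of $Y$ to whichever of $Y_t$ and $Y_t'$ gives it the smaller weight in the relevant bound. By (\ref{int}), the first two terms integrate to at most $2\sqrt{3/j}\,\mathcal N_1(Y)$ on each of the two ranges. The last terms integrate to $4\mathcal D(Y)$ in total. Since $4\sqrt3<7$, this proves (\ref{claim}).

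\emph{Step 3: choice of $Y$.}
By (\ref{dom}), there is a function $h$ with $\Phi_1h=\Theta f$. Moreover,
\[
\ip{h}{\Phi_1h}=\ip{h}{\Theta f}\le\ip{h}{\Phi_1h}^{1/2}\ip{f}{\Theta f}^{1/2},
\]
so $\ip{h}{\Phi_1h}\le\ip{f}{\Theta f}$. Using the vectors $\xi_x$ for $j=1$, define $Y$ by $\Sigma_1^{1/4}Y\Sigma_1^{1/4}=\E\,h(x)\xi_x\xi_x^T$. Then $f_Y=\Phi_1h=\Theta f$ and $\mathcal N_1(Y)=\ip{h}{\Phi_1h}\le\ip{f}{\Theta f}$. Substituting $Z=\widetilde Y/\alpha$ in (\ref{var}) and applying (\ref{claim}) gives (\ref{ampineq}).
\end{IEEEproof}

\begin{Remark}
Pointwise powers of low-rank matrices are a standard tool \cite{alon}, and pointwise products of spectral parts of a graph were used in \cite{jmtz}. The normalization by $\Sigma_j^{-1/4}$ is borrowed from Petz's recovery map in quantum information \cite{petz}. The use of (\ref{int}) is modelled on the variational treatment of geometric means by Pusz and Woronowicz \cite{pw}.
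\end{Remark}

Next we show that the negative eigenvalues which are individually weak are also weak in total.

\begin{Lemma}\label{flat}
Let $P$ be $(a,C,\varepsilon,\ell)$-admissible, let $0<\tau\le1$, and suppose that
\begin{equation}\label{small}
\log(1/\varepsilon)\ge3\cdot10^5\,(C/\tau)^4\log(2K/\tau).
\end{equation}
Put $\sigma_*=\tau^5/(1300KC^4)$ and
\[
\mathcal B=\{i:\mu_i\le-\tau/K,\ \sigma_i>\sigma_*\}.
\]
Then
\[
\sum_{\mu_i<0,\ i\notin\mathcal B}|\mu_i|F(\mu_i)^2\le2\tau .
\]
\end{Lemma}

\begin{IEEEproof}
By (\ref{energy}), the eigenvalues in $(-\tau/K,0)$ contribute at most $\tau$. Let $\mathcal I=\{i:\mu_i\le-\tau/K,\ \sigma_i\le\sigma_*\}$, and suppose for contradiction that $\mathcal I$ contributes more than $\tau$. Put
\[
\varphi=\sum_{i\in\mathcal I}\sigma_i\,v_i\otimes v_i,\qquad\nu_s=\E\,\varphi(x,y)^s .
\]
Let $B=2K/\tau\ge4$, $j=\lceil(120C^2/\tau^2)^2\rceil$ and $\alpha=7/\sqrt j$. Then $j\le(121C^2/\tau^2)^2$. Together with (\ref{small}), this gives
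\begin{equation}\label{par}
\varepsilon\le B^{-20j},\qquad\frac{\tau^2}{18C^2}\le\alpha<\frac{\tau^2}{17C^2}.
\end{equation}
In particular $\varepsilon\le\tau/K$, so (A2) and (A3) apply to all indices in $\mathcal I$. By (A3), every kernel $\Phi\succeq0$ satisfies
\begin{equation}\label{test}
\ip{\varphi}{\Phi}\le2C\,\E|\Phi|+2\varepsilon^\ell\tr\Phi .
\end{equation}

By (A2), the numbers $F(\mu_i)$ with $i\in\mathcal I$ have a common sign. Hence $|\ip{M}{\varphi}|=\sum_{\mathcal I}|\mu_i|F(\mu_i)^2>\tau$. The kernel $M$ is a probability density on $V\times V$ bounded by $K$. Jensen's inequality and (\ref{energy}) therefore give
\begin{equation}\label{mom}
\tau^2/K\le\nu_2\le C^2/K,\qquad\nu_4\ge\tau^4/K .
\end{equation}
In particular $\nu_2,\nu_4\ge B^{-4}$. By (A2) we also have $|F(\mu_i)|\ge B^{-\ell}$ on $\mathcal I$. So (\ref{energy}) and (\ref{row}) yield
\begin{equation}\label{size}
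|\mathcal I|\le B^{3\ell},\qquad|\varphi|\le\max_x\varphi(x,x)\le KB^\ell\le B^{2\ell}.
\end{equation}
Apply (\ref{test}) to the fifth pointwise power of $\varphi$. Its trace is at most $B^{10\ell}$, and $\varepsilon^\ell B^{10\ell}\le\nu_4$. Thus $\nu_6\le2C\sqrt{\nu_4\nu_6}+2\nu_4$, which implies
\begin{equation}\label{six}
\nu_6\le9C^2\nu_4 .
\end{equation}

Now apply Lemma~\ref{amp} to $\Psi_1=\varphi/\sqrt{\nu_2}$ and $\Psi_2=(\varphi\circ\varphi)/\sqrt{\nu_4}$. By (\ref{size}) we may take $T=B^{6\ell}$ and $r=B^{7\ell}$. The resulting kernel has $\tr\Phi\le B^{20j\ell}\le\varepsilon^{-\ell}$, so (\ref{test}) gives
\begin{equation}\label{upper}
\ip{\varphi}{\Phi}\le6C+2\le8C .
\end{equation}
On the other hand, $\ip{\varphi}{\Theta}=\sqrt{\nu_4/\nu_2}$, and (\ref{six}) gives $\|\Theta\|_2^2=\nu_6/(\nu_2\nu_4)\le9C^2/\nu_2$. Sum (\ref{ampineq}) over $f=v_i$, $i\in\mathcal I$, with the weights $\sigma_i\le\sigma_*$. Using (\ref{mom}) and (\ref{par}), we obtain
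\begin{align*}
\ip{\varphi}{\Phi}&\ge\frac1\alpha\ip{\varphi}{\Theta}-\frac{4\sigma_*}{\alpha^2}\|\Theta\|_2^2\\
&\ge\frac1\alpha\sqrt{\frac{\nu_4}{\nu_2}}\left(1-\frac{36\,\sigma_*C^2}{\alpha\sqrt{\nu_2\nu_4}}\right)\\
&\ge17C\left(1-\frac{648\,\sigma_*KC^4}{\tau^5}\right)>8C .
\end{align*}
This contradicts (\ref{upper}).
\end{IEEEproof}

\begin{Remark}
The trace of $\Phi$ grows exponentially with $\ell$, but the error $\varepsilon^\ell$ in (A3) decays exponentially. This is why $\ell$ does not appear in (\ref{small}), and why our bounds are uniform in the girth.
\end{Remark}

\begin{Theorem}\label{thadm}
If an $(a,C,\varepsilon,\ell)$-admissible kernel exists, then
\begin{equation}\label{admbound}
C\ge c\min\left\{a^{\ell/10},\ \Big(\frac{\log(1/\varepsilon)}{\log a}\Big)^{1/5}\right\}.
\end{equation}
\end{Theorem}

\begin{IEEEproof}
Take $\tau=1/4$. If (\ref{small}) fails, then
\[
\log(1/\varepsilon)=O(C^4\log(8aC))=O(C^5\log a),
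\]
and (\ref{admbound}) holds. Suppose that (\ref{small}) holds, so that $K\varepsilon<1/2$. The eigenvalue $1$ contributes $1$ to $\tr(PM^2)=\sum_i\mu_iF(\mu_i)^2$. If $\mathcal B$ were empty, Lemma~\ref{flat} would give $\tr(PM^2)\ge1/2$, contrary to (A1). So there is an $i\in\mathcal B$, and (A2) gives
\[
\frac{4^{-5}}{1300\,aC^5}=\sigma_*<\sigma_i\le a^{-1-\ell/2}.
\]
Hence $a^{\ell/2}=O(C^5)$, and (\ref{admbound}) holds again.
\end{IEEEproof}

We now turn to matrices. The first of the next two theorems treats girth $8$ with arbitrary weights. The second treats regular matrices for all $\ell$.

\begin{Theorem}\label{thg8}
Let $H$ be a binary $m\times n$ matrix of girth at least $8$, with average column weight $\gamma\ge12$ and average row weight $\rho\ge\gamma$. Then
\begin{equation}\label{g8}
m\ge c\,\gamma^2\rho\,\min\left\{\gamma^{1/10},\ \Big(\frac{\log\rho}{\log\gamma}\Big)^{1/5}\right\}.
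\end{equation}
\end{Theorem}

\begin{IEEEproof}
Repeatedly delete columns of weight less than $\gamma/4$ and rows of weight less than $\rho/4$. At most half of the ones are lost. Let $V$ be the set of remaining rows, and let $\pi(x)$ be proportional to the remaining weight of $x$. Then $\pi(x)\ge1/(4m)$. Put
\[
a=\gamma/4-1\ge\gamma/6,\qquad\varepsilon=4/\rho,\qquad C=32m/(\rho a^2).
\]
From a row $x$, move to a uniformly random incident column, and then to a uniformly random other row of that column. This walk is reversible with respect to $\pi$. Let $P$ be its kernel. Regard each column as a set $S$ of rows, and let $e'$ be the number of remaining ones. Then
\[
\ip{f}{Pf}=\frac1{e'}\sum_S\frac{(\sum_{x\in S}f(x))^2-\sum_{x\in S}f(x)^2}{|S|-1}\ge-\frac{\|f\|^2}a .
\]
We check admissibility with $\ell=1$ and $F(\mu)=\mu$. Condition (A2) is immediate.

Two rows share at most one column. So each transition probability is at most $4/(\rho a)$, and $P\le16m/(\rho a)\le K$. There are no cycles of length $4$ or $6$, so a closed walk of three steps uses a single column. Hence
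\[
\tr P^3\le m(4/\rho)^2/a\le K\varepsilon ,
\]
which proves (A1).

Let $Q$ be the part of $P^2$ that comes from two steps through different columns. A given column is joined to a given row by at most one path of length $3$ in the Tanner graph. Conditioning on the first column, we get
\[
Q\le4m\cdot\frac1a\cdot\frac4\rho\cdot\frac1a=\frac C2 .
\]
The kernel $P^2-Q$ is symmetric and nonnegative, and $(P^2-Q)1\le\varepsilon$. Therefore $\|P^2-Q\|\le\varepsilon$ and $Q+\varepsilon I\succeq P^2$. Since $\sigma_i=\mu_i^2$, this proves (A3). It also gives $C/2\ge\E Q\ge1-\varepsilon\geq2/3$, so $C\ge1$. Theorem~\ref{thadm} now yields (\ref{g8}).
\end{IEEEproof}

\begin{Corollary}\label{dcs}
For every $\delta\in(0,1)$ there is a $\theta>0$ such that every binary $m\times n$ matrix of girth at least $8$ with $m^{2-\theta}\le n\le\theta m^2$ has at most $\delta(mn)^{2/3}$ ones.
\end{Corollary}

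\begin{IEEEproof}
Otherwise, delete ones until exactly $e=\lceil\delta(mn)^{2/3}\rceil$ remain. Put $L=m^2/n\in[1/\theta,m^\theta]$. The average weights satisfy $\delta L^{1/3}\le\gamma\le2L^{1/3}$ and $\rho\ge\gamma m^{1-\theta}$. For small $\theta$, it follows that $\gamma\ge\delta\theta^{-1/3}\geq12$ and $\log\rho/\log\gamma\ge(1-\theta)/\theta$. But $m/(\gamma^2\rho)=m^2n^2/e^3\le\delta^{-3}$. This contradicts (\ref{g8}) once $\theta$ is small enough.
\end{IEEEproof}

\begin{Remark}
Corollary~\ref{dcs} gives $o((mn)^{2/3})$ ones whenever $n=m^{2-o(1)}$ and $n=o(m^2)$. This is the conjecture of \cite{cs92} in that range. The proof uses no removal lemma.
\end{Remark}

For longer girths we need one more inequality. It is an entropy form of the pentagon counts of Gishboliner, Shapira and Wigderson \cite{gsw} and of Mubayi and Solymosi \cite{ms}.

\begin{Lemma}\label{ent}
Let $P$ be a Markov kernel. Suppose there is a random triple $(x_1,x_2,x_3)$ in which each pair has density $P$ with respect to $\pi\times\pi$. Then every $h\ge0$ with $\E h=1$ satisfies $\ip{h}{P^3h}\ge1/\|h\|^2$.
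\end{Lemma}

\begin{IEEEproof}
Put $f=Ph$. Then $\ip{h}{P^3h}$ is the mean of $f(x_2)f(x_3)$. Reweight the law of the triple by $h(x_1)$, and write $\E'$ for the new expectation. Under the new law, $x_1$ has density $h$, while $x_2$ and $x_3$ have density $f$. By Jensen's inequality,
\begin{align*}
\ip{h}{P^3h}&\ge\E'\,\frac{f(x_2)f(x_3)}{h(x_1)}\\
&\ge\exp\big(2\,\E f\log f-\E\,h\log h\big).
\end{align*}
Finally, $\E f\log f\ge0$ and $\E\,h\log h\le\log\E h^2$.
\end{IEEEproof}

\begin{Theorem}\label{threg}
Let $H$ be a $(\gamma,\rho)$-regular binary $m\times n$ matrix with $3\le\gamma\le\rho$ and girth at least $4\ell+4$. Let $m_0$ be as in (\ref{moore}) and $X=\log\rho/\log\gamma$. Then, with an absolute constant $c>0$:
\begin{enumerate}
\item for $\ell\ge1$,
\begin{equation}\label{reg1}
m\ge c\min\{(\gamma-1)^{\ell/10},X^{1/5}\}\,m_0;
\end{equation}
\item for $\ell\ge2$,
\begin{equation}\label{reg2}
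m\ge c\,X^{1/100}\,m_0 .
\end{equation}
\end{enumerate}
\end{Theorem}

\begin{IEEEproof}
If $\rho<10^4$, then $X$ is bounded and (\ref{moore}) suffices. So assume $\rho\ge10^4$. Let $\pi$ be uniform on the set $V$ of rows, and put
\[
a=\gamma-1,\quad b=\rho-1,\quad\varepsilon=\frac8{\sqrt\rho},\quad C=\frac m{a(ab)^\ell}.
\]
Since $a(ab)^\ell\le m_0\le2a(ab)^\ell$, we have $C\ge1$ and $m/m_0\ge C/2$. Also $\log(1/\varepsilon)\ge\frac14\log\rho$.

\emph{1)} Let $A_s(x,y)$ count the non-backtracking walks of length $2s$ from $x$ to $y$ in the Tanner graph. The matrix $A_s$ is symmetric, with row sums $W_0=1$ and $W_s=\rho a(ab)^{s-1}$ for $s\ge1$. Prepending one step to a walk gives the matrix identity
\[
A_1A_s=A_{s+1}+(a-1)A_s+abA_{s-1}
\]
for $s\ge2$. For $s=1$ it holds with $\rho a$ in place of $ab$. Let $P$ be the Markov kernel $mA_1/W_1$. It follows that the Markov kernel $mA_s/W_s$ equals $F_s(P)$, where $F_0=1$, $F_1=\mu$, and
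\begin{equation}\label{rec}
\mu F_s=\frac b\rho F_{s+1}+\frac{a-1}{\rho a}F_s+\frac1{\rho a}F_{s-1}\qquad(s\ge1).
\end{equation}
Since $HH^T=\rho I+A_1$, we have $P\succeq-I/a$. We check admissibility with $F=F_\ell$.

Two different non-backtracking walks with the same ends have total length at least $4\ell+4$. Hence $A_\ell$ has entries $0$ and $1$, and its support is disjoint from those of $A_{\ell-1}$ and $A_{\ell+1}$. So $M\le m/W_\ell\le K$, and (\ref{rec}) gives
\[
\tr(PM^2)=\frac{a-1}{\rho a}\|M\|_2^2\le\frac K\rho\le K\varepsilon .
\]
This is (A1). For the same reason, a non-backtracking walk of length $2\ell+2$ is determined by its first edge and its end. So $A_{\ell+1}\le\rho$, and therefore
\begin{equation}\label{next}
F_{\ell+1}(P)\le m\rho/W_{\ell+1}=C .
\end{equation}

We need two estimates for the polynomials:
\begin{align}
\tfrac12\le r_s\triangleq\frac{F_s(\mu)}{\mu F_{s-1}(\mu)}\le\tfrac43\quad&\text{if }|\mu|\ge\varepsilon/2,\ s\ge1,\label{ratio}\\
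|F_s(\mu)|\le\varepsilon^s\quad&\text{if }|\mu|\le\varepsilon/2,\ s\ge0.\label{bulk}
\end{align}
Both follow from (\ref{rec}) by induction. For (\ref{ratio}), we have $r_1=1$ and
\[
r_{s+1}=\frac\rho b\Big(1-\frac{a-1}{\rho a\mu}-\frac1{\rho a\mu^2r_s}\Big),
\]
where the two subtracted terms are at most $1/400$ and $1/8$ in absolute value. For (\ref{bulk}), the cases $s=0,1$ are clear, and
\[
\frac\rho b\Big[\Big(\frac\varepsilon2+\frac1\rho\Big)\varepsilon+\frac1\rho\Big]\le\varepsilon^2 .
\]
Condition (A2) follows from (\ref{ratio}), since $4/(3a)\le a^{-1/2}$.

Take $Q=F_\ell(P)/a$ if $\ell$ is even, and $Q=F_{\ell+1}(P)$ if $\ell$ is odd. By (A1) and (\ref{next}), $0\le Q\le C$. By (\ref{ratio}), the eigenvalue of $Q$ at $v_i$ is nonnegative when $|\mu_i|\ge\varepsilon/2$, and it is at least $\sigma_i/2$ when $-1/a\le\mu_i\le-\varepsilon$. By (\ref{bulk}), the other eigenvalues of $Q$ are at least $-\varepsilon^\ell$. This is (A3). Theorem~\ref{thadm} now gives
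\begin{equation}\label{dich}
C\ge c\min\{a^{\ell/10},X^{1/5}\},
\end{equation}
which proves (\ref{reg1}).

\emph{2)} Let $\ell\ge2$. If the minimum in (\ref{dich}) is $X^{1/5}$, we are done, because $X\ge1$. Otherwise $a=O(C^5)$ and $K=O(C^6)$. In this case we show that
\begin{equation}\label{goal}
\log(1/\varepsilon)=O(C^{82}),
\end{equation}
which implies (\ref{reg2}).

Take $\tau=1/(20K)$. The right side of (\ref{small}) is $O(C^{29})$, so we may assume that (\ref{small}) holds. We have $1/\sigma_*=O(C^{40})$. Hence (\ref{energy}) shows that the set $\mathcal B$ of Lemma~\ref{flat} has size $d\le C/\sigma_*^2=O(C^{81})$. Put $\omega_i=|\mu_i|F_\ell(\mu_i)^2$ and
\[
\zeta(x)=\big(\sqrt{\omega_i}\,v_i(x)\big)_{i\in\mathcal B}\in\mathbb{R}^d .
\]
By (\ref{row}), these points lie in a ball of radius $\sqrt K$. That ball can be covered by at most $(1+2\sqrt{K/\tau})^d\le(10K)^d$ balls of radius $\sqrt\tau$. Assigning each $\zeta(x)$ to a ball that contains it partitions $V$ into $R\le(10K)^d$ nonempty classes. As $\log R=O(C^{82})$, it suffices for (\ref{goal}) to derive a contradiction from
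\begin{equation}\label{assume}
\varepsilon RK^2\le1/20 .
\end{equation}

Let $\Pi$ be the orthogonal projection that averages over each class. It is a Markov kernel with $\tr\Pi=R$. The mean of a class minimizes the average squared distance to its points, so
\[
\sum_{i\in\mathcal B}\omega_i(1-\|\Pi v_i\|^2)=\E\|\zeta-\Pi\zeta\|^2\le\tau .
\]
Together with Lemma~\ref{flat} and (A1), this gives
\begin{align}
\tr(\Pi PM^2)&=\sum_i\mu_iF_\ell(\mu_i)^2\|\Pi v_i\|^2\nonumber\\
&\le\tr(PM^2)+\sum_{\mu_i<0}\omega_i(1-\|\Pi v_i\|^2)\nonumber\\
&\le K\varepsilon+3\tau .\label{trup}
\end{align}

For a lower bound, let $G=F_{\ell-1}(P)$. Every $F_s(P)$ has norm $1$. So (\ref{rec}) gives $\|F_{s+1}(P)-PF_s(P)\|\le2/\rho$ for all $s\ge0$. Since $4/\rho\le\varepsilon$, it follows that
\begin{equation}\label{close}
\|G^2-MF_{\ell-2}(P)\|\le\varepsilon,\qquad\|PM^2-P^3G^2\|\le\varepsilon .
\end{equation}
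The kernel $MF_{\ell-2}(P)$ is at most $K$, because $M\le K$ and $F_{\ell-2}(P)$ is Markov. Hence
\[
\tr(\Pi G^2)\le K+\varepsilon R\le2K .
\]
For each class $S$, the function $h_S=G1_S/\pi(S)$ is nonnegative and has mean $1$. Three distinct rows of a uniformly random column, chosen uniformly and in random order, form a triple as in Lemma~\ref{ent}. That lemma and convexity give
\begin{align*}
\tr(\Pi P^3G^2)&=\sum_S\pi(S)\ip{h_S}{P^3h_S}\\
&\ge\frac1{\sum_S\pi(S)\|h_S\|^2}=\frac1{\tr(\Pi G^2)}\ge\frac1{2K}.
\end{align*}
On the other hand, (\ref{trup}), (\ref{close}) and (\ref{assume}) give
\[
\tr(\Pi P^3G^2)\le K\varepsilon+3\tau+\varepsilon R\le\frac1{4K}.
\]
This contradiction proves (\ref{goal}) and completes the proof.
\end{IEEEproof}

\begin{Corollary}\label{higman}
For every $\Lambda\ge1$ there is a number $\kappa(\Lambda)$ with the following property. If $\ell\ge1$, $\gamma\ge3$, and a $(\gamma,\rho)$-regular matrix of girth at least $4\ell+4$ has $m\le\Lambda m_0$ rows, then $\rho\le\gamma^{\kappa(\Lambda)}$. For $\ell\ge2$, an exponent $O(\Lambda^{100})$ suffices.
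\end{Corollary}

\begin{IEEEproof}
We may assume $\rho\ge\gamma$. For $\ell\ge2$, use (\ref{reg2}). For $\ell=1$, (\ref{reg1}) gives $X=O(\Lambda^5)$ or $\gamma=O(\Lambda^{10})$. In the second case, $m\le2\Lambda\gamma^2\rho$ implies $n=m\rho/\gamma\ge m^2/(2\Lambda\gamma^3)$. Keep three ones in each column and apply Proposition~\ref{rsprop}. It bounds $m$ in terms of $\Lambda$, and $\rho\le m_0\le m$.
\end{IEEEproof}

\begin{Remark}
For $3\le\gamma\le\rho$, the sparsity level (\ref{k0}) satisfies $k_0\le2(\gamma-1)^\ell$, and $(\rho-1)/(\gamma-1)\ge n/m$. So the Moore bound alone gives $m\ge\frac14\gamma k_0^2(n/m)^\ell$; in particular, this certificate does not pass $k=O(\sqrt m)$. For regular matrices with $\ell\ge2$, Theorem~\ref{threg} raises the number of measurements needed to
\[
m\ge c\,\gamma k_0^2\Big(\frac nm\Big)^\ell\Big(1+\frac{\log(n/m)}{\log\gamma}\Big)^{1/100}.
\]
\end{Remark}

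The following examples show the role of the hypotheses.

\begin{Example}
Let $q$ be a prime power. The point-line incidence matrices of the classical generalized quadrangle of order $(q,q^2)$ and the classical generalized hexagon of order $(q,q^3)$ have $m=m_0$, with $g=8$ and $g=12$. In both families $n/m\to\infty$. So the gain cannot depend on the compression ratio $n/m=\rho/\gamma$ alone, and the conclusion of Corollary~\ref{higman} must allow a power of $\gamma$.
\end{Example}

\begin{Example}
Let $\gamma=2$. The vertex-edge incidence matrix of $K_{\rho,\rho}$ has $g=8$ and $m=m_0$. The vertex-edge incidence matrix of the incidence graph of a projective plane has $g=12$ and $m=m_0$. Here $\rho$ is unbounded, so the assumption $\gamma\ge3$ is necessary.
\end{Example}

\begin{Example}
Let $\gamma=3$. Steiner triple systems meet the Moore bound for $g=6$, and the triple systems of Lazebnik and Verstra\"ete \cite{lazv} meet it asymptotically for $g=10$. Again $\rho$ is unbounded. So the assumption that $4$ divides $g$ cannot simply be dropped.
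\end{Example}

\section{Conclusion}\label{conclusion}
For regular binary matrices with column weight at least $3$ and $g\in\{8,12,16,\ldots\}$, the number of measurements exceeds the Moore bound by a factor that tends to infinity with $\log\rho/\log\gamma$, uniformly in the girth. Thus the polynomial relation between the two weights, known for generalized polygons, survives a loss of any constant factor. For girth $8$ and large average column weight, regularity is not needed, which settles the conjecture of de Caen and Sz\'ekely for $n=m^{2-o(1)}$.

We have not optimized the exponents. Two questions remain: whether the uniformity in $g$ extends to arbitrary row weights, and whether $m/m_0\to\infty$ for girth $8$ when $\gamma\to\infty$ and $\rho$ is a fixed large power of $\gamma$.

\end{document}
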